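# Turing meets Kernel Machines: Computable Data on which a Given Gaussian Kernel Has Only Uncomputable Zero-Error Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract—** A guarantee that an error-free classifier exists is useful only if such a classifier can be implemented. Boche, Böck, Speidel, and Fitzek showed that no algorithm finds a separating hyperplane for every separable pair of computable smooth densities. Each individual linearly separable pair nevertheless has a computable separating hyperplane. We show that for Gaussian support-vector machines, uncomputability already occurs for a single pair. For every dimension $N\ge3$ and every rational bandwidth, we construct two computable smooth densities, with supports touching in a null set, for which zero-error classifiers of that bandwidth exist but none has computable labels. The oracles that compute such a classifier are exactly those of PA degree, and no computable pair requires more. For $N\ge2$, a second pair has zero-error decision functions of every bandwidth, none of which is a computable function. Conversely, whenever a function that is real-analytic on the closed data cube classifies a computable pair with zero error, so does a computable real-analytic function.

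## I. Introduction

When automated decisions affect safety or legal rights, their integrity is usually argued within a mathematical model, while the decisions themselves are made by digital hardware. One must therefore ask whether the objects promised by the model are accessible to a Turing machine.

Boche, Böck, Speidel, and Fitzek [1] studied this question for support-vector machines whose classes are the supports of computable smooth functions. They showed that the distance between the classes can be an uncomputable number [1, Theorem 1], and that no computable mapping assigns separating hyperplanes to such functions [1, Theorem 5]. As they point out, an uncomputable value is a stronger obstruction than an uncomputable mapping. This raises the question of whether their result on classifiers has the stronger form: *is there one computable classification problem whose zero-error support-vector machines exist but are all uncomputable?*

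For linear machines the answer is negative, since non-empty effectively closed convex sets in finite dimension contain computable points [2]. In infinite dimension, effective separation is known to fail for suitably constructed spaces and convex sets [3], [4], and effectively closed convex sets may lack computable points [5]. Likewise, specially constructed hypothesis classes separate proper from improper computable learning [6]. In our question, the hypothesis class is prescribed, and only two densities on a finite-dimensional cube may be chosen.

We answer the question affirmatively for the Gaussian kernel and determine the exact oracle strength required. To our knowledge, no such example was known for a standard kernel. We also prove that the phenomenon disappears once all real-analytic decision functions are admitted.

Section II formulates the problem, and Sections III and IV collect preliminaries. Sections V and VI contain the two examples. Sections VII and VIII show where further strengthening becomes impossible, and Section IX concludes.

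Recording a late halting computation by a tiny perturbation is a standard device of computable analysis [7]. We apply it to the residues of a meromorphic curve and combine it with a count of zeros. The argument in Section VII adapts the classical proofs of Rückert's basis theorem and Cartan's matrix lemma [8].

## II. Problem Formulation and Outline

The data space is $\mathcal D=[-b,b]^N$ with $b\in\mathbb Q_+$. A *pair* consists of two continuous probability densities $f_0,f_1$ on $\mathcal D$, with classification regions $U_j=\{f_j>0\}$. The pair is *computable* if both densities are. It is *smooth* if both extend by zero to functions in $\mathcal C^\infty(\mathbb R^N)$.

**Definition 1.** *A continuous decision function $F:\mathcal D\to\mathbb R$ defines the classifier*
$$\widehat L_F(\boldsymbol x)=\begin{cases}1,&F(\boldsymbol x)>0,\\0,&F(\boldsymbol x)<0.\end{cases}$$
*It has* zero error *if $\widehat L_F=j$ with probability one under $f_j$, for $j=0,1$.*

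A non-zero real-analytic function vanishes only on a null set. For real-analytic $F$, zero error is thus equivalent to
$$F\not\equiv0,\qquad F\le0\text{ on }U_0,\qquad F\ge0\text{ on }U_1.\tag{1}$$

A Gaussian support-vector machine of bandwidth $\sigma$ is a hyperplane in the feature space of the kernel $\exp(-\|\boldsymbol x-\boldsymbol x'\|^2/2\sigma^2)$. It decides by the sign of $g-w$, where $w\in\mathbb R$ and $g$ belongs to the kernel's Hilbert space. By [9], this space consists of the functions
$$g(\boldsymbol x)=e^{-\|\boldsymbol x\|^2/2\sigma^2}\sum_{\alpha\in\mathbb N^N}c_\alpha\boldsymbol x^\alpha,\qquad c_\alpha\in\mathbb R,\quad\sum_\alpha c_\alpha^2\,\alpha!\,\sigma^{2|\alpha|}<\infty.\tag{2}$$
Removing the positive exponential factor does not change the classifier.

**Definition 2.** *The class $\mathcal G_\sigma$ of* Gaussian decision functions *consists of all*
$$F(\boldsymbol x)=\sum_\alpha c_\alpha\boldsymbol x^\alpha-w\,e^{(x_1^2+\dots+x_N^2)/2\sigma^2}$$
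*with $w\in\mathbb R$ and $(c_\alpha)$ as in (2).*

**Definition 3.** *An oracle $X$* computes the classifier *$\widehat L_F$ if some Turing machine with oracle $X$ returns $\widehat L_F(\boldsymbol x)$ for every rational $\boldsymbol x\in\mathcal D$ with $F(\boldsymbol x)\ne0$. Nothing is required at the zeros of $F$.*

This is a weak requirement. The machine may be designed for one particular pair, and it need not provide weights or values of $F$. Theorem 1 is a lower bound under this requirement for a given bandwidth. Theorem 2 concerns the more demanding task of computing $F$, and covers all bandwidths at once.

## III. Preliminaries: Analytic Functions

By the Cauchy–Schwarz inequality, every $F\in\mathcal G_\sigma$ extends to an entire function with
$$|F(\boldsymbol\xi)|\le M e^{\|\boldsymbol\xi\|^2/2\sigma^2},\qquad\boldsymbol\xi\in\mathbb C^N,\tag{3}$$
for some $M$. Conversely, if $F=\sum c_\alpha\boldsymbol\xi^\alpha$ is entire with real coefficients, the last sum in (2) equals $(\pi\sigma^2)^{-N}\int_{\mathbb C^N}|F|^2e^{-\|\boldsymbol\xi\|^2/\sigma^2}$. Hence, for such $F$,
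$$|F(\boldsymbol\xi)|\le Me^{\tau\|\boldsymbol\xi\|^2}\text{ with }\tau<1/(2\sigma^2)\quad\Longrightarrow\quad F\in\mathcal G_\sigma.\tag{4}$$

Let $\kappa(s)=e^{-1/s}$ for $s>0$ and $\kappa(s)=0$ otherwise. Given computable real-analytic functions $\ell_1,\dots,\ell_m$ on $\mathcal D$, consider
$$f_1\propto\prod_i\kappa(\ell_i)\prod_\nu\kappa(b^2-x_\nu^2),\qquad f_0\propto\prod_i\kappa(-\ell_i)\prod_\nu\kappa(b^2-x_\nu^2).$$
If neither product vanishes identically, normalization gives a computable smooth pair, which we call the pair *generated by* $\ell_1,\dots,\ell_m$. Its regions $U_1$ and $U_0$ are the parts of the open cube where all $\ell_i$ are positive and negative, respectively.

For a compact box $K\subset\mathbb R^n$, possibly with degenerate sides, let $\mathcal O(K)$ be the ring of germs of real-analytic functions along $K$. Besides Weierstrass preparation and division, we use the following facts.

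- **(A1)** $\mathcal O(K)$ is Noetherian [10].
- **(A2)** If $h\in\mathcal O(K)^k$ is an analytic linear combination of $g_1,\dots,g_m\in\mathcal O(K)^k$ near each point of $K$, then it is a linear combination of them over $\mathcal O(K)$. This follows from Cartan's Theorem B [8].
- **(A3)** A holomorphic function on an open box in $\mathbb C^n$ is a locally uniform limit of polynomials. If the box is symmetric under conjugation and the function is real at real points, rational coefficients suffice (Runge's theorem).

## IV. Preliminaries: Computability Theory

We use the standard notions of computable real numbers and continuous functions [7], [11]. Let $\mathrm{TM}_1,\mathrm{TM}_2,\dots$ enumerate the Turing machines, and set
$$A_j=\{n:\mathrm{TM}_n(n)=j\},\qquad j=0,1.$$
Both sets are infinite. A *separator* is a function $\chi:\mathbb N_+\to\{0,1\}$ that equals $j$ on $A_j$ for $j=0,1$. No separator is computable. An oracle has *PA degree* if it computes a separator, or equivalently, a complete consistent extension of Peano arithmetic. Some oracles of PA degree are strictly weaker than the halting problem [12].

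A set is *effectively compact* if it is the image, under a computable map, of the set of infinite paths of a computable binary tree. The following standard facts hold uniformly and relative to any oracle [11], [12].

- **(E1)** Effective compactness is preserved by finite products, finite unions, and computable images. It is also preserved by imposing a computable sequence of non-strict inequalities between computable functionals. We call such conditions *effectively closed*.
- **(E2)** Emptiness of an effectively compact set is semi-decidable.
- **(E3)** If such a set has exactly one element, that element is computable.
- **(E4)** If it is non-empty, every oracle of PA degree computes one of its elements.

Let $\Omega$ be $\mathbb C^n$, a rational open box, or a finite union of rational open rectangles and annuli. The holomorphic functions on $\Omega$ that obey a given computable continuous bound form an effectively compact set with respect to locally uniform convergence. To see this, encode a function by its values at rational points. Then impose the bound, the local Lipschitz conditions supplied by Cauchy's estimate, and Morera's condition in each variable.

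## V. Zero-Error Gaussian Classification is PA-Complete

Our first result provides a single computable pair for which every zero-error classifier of a given bandwidth has uncomputable labels.

**Theorem 1.** *Let $N\ge3$ and $b,\sigma\in\mathbb Q_+$. There is a computable smooth pair on $\mathcal D$, whose supports intersect in a null set, such that:*

1. *Some $F\in\mathcal G_\sigma$ has zero error.*
2. *An oracle computes the classifier of some zero-error $F\in\mathcal G_\sigma$ if and only if it has PA degree.*

The two classes will be wedges that meet along a computable curve. Every zero-error decision boundary contains this curve, and its slope along the curve is determined by a quotient of two analytic functions. Distant complex poles of the curve force these functions to nearly vanish at places that depend on the outputs of Turing machines. The bound (3) leaves too few zeros for one slope to be compatible with both outputs.

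By scaling, we assume $\sigma=1$. By passing to a smaller cube and extending the densities by zero, we assume $b\le1$. Write $I=[-b,b]$, and denote the first three coordinates by $x,y,z$.

### A. Choice of parameters

Starting from $R_0=4$, we will choose integers $R_n\ge R_{n-1}^2$. For $n\ge1$ and $j=0,1$, put
$$P_{n,j}(x)=1+(-1)^jt_n+t_n^2,\qquad t_n=(x/R_n)^{R_n^2}.$$
The zero set $\Lambda_{n,j}$ of $P_{n,j}$ consists of $2R_n^2$ points on the circle $|x|=R_n$. On $\Lambda_{n,j}$ we have $|P_{n,1-j}|=2$, so the two zero sets are disjoint. On the real axis, $P_{n,j}\ge3/4$.

Given $R_0,\dots,R_{n-1}$, compute a rational $\eta_n\in(0,1)$ such that $|P_{l,j}|\ge1/2$, for $1\le l<n$ and $j=0,1$, on
$$S_n=\{|\operatorname{Re}x|<3R_{n-1},\ |\operatorname{Im}x|<\eta_n\}.$$
The set
$$\Omega_n=S_n\cup\{2R_{n-1}<|x|<2R_n\}$$
is connected and contains $I$. Whatever the later radii are,
$$|P_{l,j}|\ge1/2\text{ on }\Omega_n\quad\text{for all }l\ne n.\tag{5}$$
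Indeed, $|t_l|\ge2^{R_l^2}$ on the annulus for $l<n$, and $|t_l|\le2^{-R_l^2}$ on $\Omega_n$ for $l>n$.

Let $\mathcal K_n$ be the effectively compact set of holomorphic functions $h$ on $\Omega_n$ with
$$|h(x)|\le n\,e^{|x|^2/2}\text{ on }\Omega_n,\qquad\max_I|h|\ge1/n.$$

**Lemma 1.** *One can compute $R_n\ge R_{n-1}^2$ and a rational $\delta_n\in(0,1)$ such that no $p_0,q_0,p_1,q_1\in\mathcal K_n$ satisfy both of the following:*

- *(a) For $j=0,1$, we have $|p_j|\le\delta_n$ on $\Lambda_{n,j}$ and $|q_j|\le\delta_n$ on $\Lambda_{n,1-j}$.*
- *(b) When $I$ is divided into $n$ equal intervals, $|p_0q_1-p_1q_0|\le\delta_n$ on one of them.*

*Proof.* Write $a=R_{n-1}$ and let $R$ be a candidate for $R_n$. Implicit constants may depend on $n$ and $a$, but not on $R$.

We first show that, for large $R$, no $h\in\mathcal K_n$ has $3R^2$ distinct zeros on $|x|=R$. Suppose $\mu_1,\dots,\mu_{3R^2}$ are such zeros. Set $r=\sqrt e\,R<2R$ and
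$$B(x)=\prod_i\frac{r(x-\mu_i)}{r^2-\bar\mu_ix}.$$
Then $|B|=1$ on $|x|=r$, and $\log|B|=-\frac32R^2+O(R)$ on $|x|\le4a$. The quotient $h/B$ is holomorphic on $3a\le|x|\le r$. Its log-modulus is at most $\frac32R^2+O(R)$ on the inner circle and at most $\frac e2R^2+O(1)$ on the outer circle. Hadamard's three-circles theorem gives
$$\log\max_{|x|=4a}|h|\le-\frac{\log(4/3)}{\log(r/3a)}\cdot\frac{3-e}{2}R^2+O(R).$$
The right-hand side tends to $-\infty$. The functions $h$ are uniformly bounded on the fixed connected set $S_n\cup\{2a<|x|<5a\}$. If they existed for arbitrarily large $R$, Vitali's theorem would give $\max_I|h|\to0$, contradicting $\max_I|h|\ge1/n$.

Fix such a large $R$, and suppose (a) and (b) hold with $0$ in place of $\delta_n$. Then $p_0q_1=p_1q_0$ throughout $\Omega_n$. On $\Lambda_{n,0}$ we have $p_0=q_1=0$, and hence $p_1q_0=0$. The symmetric statement holds on $\Lambda_{n,1}$. Thus at least three of the four functions vanish at each of $4R^2$ points. One of them has at least $3R^2$ zeros on the circle, which is impossible.

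By compactness, (a) and (b) remain unsatisfiable for some rational $\delta_n>0$. By (E2), a parallel search over all $(R,\delta_n)$ finds a suitable choice. ∎

### B. Construction of the pair

Compute a positive rational $\gamma_n\le\delta_ne^{-2R_n^2}/n$ with the following property: for $j=0,1$ and $\mu\in\Lambda_{n,j}$, the disc $|x-\mu|\le\gamma_n$ contains no other zero of $P_{n,j}$, and $|P_{n,1-j}|\ge1$ on it. Next compute a positive rational $\bar\varepsilon_n\le\min\{\gamma_n,2^{-n-2}b\}$ that is smaller than $|P_{n,j}|$ on the boundary of each such disc.

If $\mathrm{TM}_n(n)$ halts after $s$ steps with output $0$ or $1$, set $\varepsilon_n=2^{-s}\bar\varepsilon_n$. Otherwise, set $\varepsilon_n=0$. Define
$$\phi=\sum_{j=0}^1\sum_{n\in A_j}\frac{\varepsilon_n}{P_{n,j}},\qquad\psi=\sum_{j=0}^1\sum_{n\in A_j}\frac{\varepsilon_n}{P_{n,1-j}}.$$
On $|x|\le2$, both functions are holomorphic and bounded by $b/2$. They are computable there, since omitting all terms with $n>m$ or $s>m$ causes an error of at most $2^{-m}$. Put
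$$u=y-\phi(x),\qquad v=z-\psi(x).$$
Our pair is the one generated by $2u+v$ and $u+2v$. Its supports meet only where $u=v=0$.

Let $\phi_n,\psi_n$ be the above sums without the term of index $n$. By (5), they are holomorphic and bounded by $1/2$ on $\Omega_n$. For an entire function $G$ on $\mathbb C^3$, write
$$G^\circ(x)=G(x,\phi(x),\psi(x))\ \text{ on }I,\qquad G^{[n]}(x)=G(x,\phi_n(x),\psi_n(x))\ \text{ on }\Omega_n.$$
Then
$$\max_I|G^{[n]}-G^\circ|=O(\varepsilon_n)=o(\delta_n/n).\tag{6}$$

Call $G$ *tempered* if $|G|e^{-|x|^2/2}$ is bounded on $\mathbb C\times\{|y|,|z|\le r\}$ for each $r$. By Cauchy's estimate, $\partial_y$ and $\partial_z$ preserve this property. From (6) we obtain
$$G\text{ tempered and }G^\circ\not\equiv0\quad\Longrightarrow\quad G^{[n]}\in\mathcal K_n\text{ for all large }n.\tag{7}$$

**Lemma 2.** *Let $G$ be tempered with $G^\circ\equiv0$. For $j=0,1$ and all large $n\in A_j$,*
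$$|(\partial_yG)^{[n]}|\le\delta_n\text{ on }\Lambda_{n,j},\qquad|(\partial_zG)^{[n]}|\le\delta_n\text{ on }\Lambda_{n,1-j}.$$

*Proof.* Let $\tilde G(x,y,z)=G(x,y+\phi_n(x),z+\psi_n(x))$. There is an $M$, independent of $n$, such that $|\tilde G|\le Me^{2R_n^2}$ for $x\in\Omega_n$ and $|y|,|z|\le2$. By the identity theorem,
$$\tilde G\big(x,\ \varepsilon_n/P_{n,j}(x),\ \varepsilon_n/P_{n,1-j}(x)\big)=0$$
for all $x\in\Omega_n\setminus(\Lambda_{n,0}\cup\Lambda_{n,1})$.

Fix $\mu\in\Lambda_{n,j}$ and $y$ with $|y|=1$. Rouché's theorem gives an $x$ with $|x-\mu|<\gamma_n$ and $P_{n,j}(x)=\varepsilon_n/y$. Hence $\tilde G(x,y,z)=0$ for some $z$ with $|z|\le\gamma_n$. The disc of radius $2$ around $\mu$ lies in $\Omega_n$, so Cauchy's estimates in $x$ and $z$ give
$$|\tilde G(\mu,y,0)|\le2\gamma_nMe^{2R_n^2}\le2M\delta_n/n.$$
This holds on the whole circle $|y|=1$. Therefore $|\partial_y\tilde G(\mu,0,0)|\le\delta_n$ for $n\ge2M$. The second assertion is symmetric. ∎

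### C. Proof of Theorem 1

*Step 1: Every separator yields a zero-error machine.* For a separator $\chi$, define
$$H_0=\prod_nP_{n,\chi(n)},\qquad H_1=\prod_nP_{n,1-\chi(n)},\qquad F^*=H_0u+H_1v.$$
We have $H_0\phi=\sum_n\varepsilon_n\prod_{l\ne n}P_{l,\chi(l)}$, and similarly for $H_1\psi$. Thus $F^*$ is entire and computable from $\chi$. For $|x|=r$, each of $H_0,H_1,H_0\phi,H_1\psi$ is bounded in modulus by
$$\Pi(r)=\prod_l\big(1+|t_l|+|t_l|^2\big).$$

Let $R_n\le r<R_{n+1}$. The $n$th factor is at most $3(r/R_n)^{2R_n^2}\le3e^{r^2/e}$. The earlier factors contribute $e^{O(r\log r)}$, because $\sum_{l<n}R_l^2\le2r$. The later factors contribute a bounded amount. Since $1/e<0.4$, we obtain $\Pi(r)=O(e^{0.4r^2})$, and (4) gives $F^*\in\mathcal G_1$.

On $I$, both $H_0$ and $H_1$ lie in $[0.9,1.1]$. The identity
$$3F^*=(2H_0-H_1)(2u+v)+(2H_1-H_0)(u+2v)$$
shows that $F^*$ has zero error. This proves part 1 and the sufficiency of PA degree.

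For necessity, let $F\in\mathcal G_1$ have zero error, and let $X$ compute $\widehat L_F$. If $N>3$, fix the remaining coordinates at rational values in $(-b,b)$ for which the restriction of $F$ is non-zero. By (3), we may then regard $F$ as a tempered function of $x,y,z$ that satisfies (1).

*Step 2: The leading term along the curve.* Let $k$ be least such that $(\partial_y^i\partial_z^{k-i}F)^\circ\not\equiv0$ for some $i$. It exists because $F\not\equiv0$. The curve $u=v=0$ lies in both supports, so $k\ge1$.

Suppose $0<i<k$ and put $D=\partial_y^i\partial_z^{k-i}F$. Then $D$ is both a $y$-derivative and a $z$-derivative of tempered functions that vanish on the curve. By Lemma 2, $|D^{[n]}|\le\delta_n$ on $\Lambda_{n,0}\cup\Lambda_{n,1}$ for all large $n\in A_0$. If $D^\circ\not\equiv0$, then by (7), four copies of $D^{[n]}$ contradict Lemma 1. All mixed terms therefore vanish, and
$$k!\,F=p(x)u^k+q(x)v^k+O(\|(u,v)\|^{k+1}),\tag{8}$$
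where $p=(\partial_y^kF)^\circ$ and $q=(\partial_z^kF)^\circ$.

For $|x|<b$, the form $pu^k+qv^k$ is non-negative on the cone $\{2u+v\ge0,\ u+2v\ge0\}$ and non-positive on the opposite cone. Since it does not vanish for all $x$, the order $k$ is odd. Evaluation at $(1,0)$, $(2,-1)$, and $(-1,2)$ gives
$$0\le2^{-k}p\le q\le2^kp.$$
Choose $x_0\in(-b,b)$ with $p(x_0),q(x_0)>0$.

*Step 3: The labels compute $q/p$.* Substitute $u=\lambda v$. By (8), $k!\,v^{-k}F$ extends analytically to $v=0$, where it equals $p\lambda^k+q$. For $x$ near $x_0$, this polynomial has exactly one real root, which is simple and lies in $[-2,-1/2]$. The implicit function theorem continues it to an analytic root $\lambda^*(x,v)$.

Near $(x,u,v)=(x_0,0,0)$, it follows that $F$ has the sign of $u-v\lambda^*(x,v)$ when $|u|\le3|v|$. When $|u|>3|v|$, both expressions have the sign of $u$, by (8). Hence, on a small rational box around $(x_0,\phi(x_0),\psi(x_0))$,
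$$\operatorname{sign}F=\operatorname{sign}\big(y-\Gamma(x,z)\big)$$
for an analytic function $\Gamma$ with
$$\partial_z\Gamma(x,\psi(x))=-\big(q(x)/p(x)\big)^{1/k}.$$
Shrink the ranges of $x$ and $z$ so that the values of $\Gamma$ lie in the interior of the range of $y$.

Within this box, the output $1$ certifies $y\ge\Gamma(x,z)$ and the output $0$ certifies $y\le\Gamma(x,z)$. A parallel search over rational $y$ thus computes $\Gamma$ at rational points, using $X$. With a fixed rational bound on the first and second derivatives of $\Gamma$, difference quotients compute $\partial_z\Gamma$ on a smaller box. Consequently, $\rho=q/p$ is $X$-computable on a non-degenerate closed rational interval $J\subset I$.

*Step 4: The quotient computes a separator.* Let $\mathcal C_{n,j}$ be the set of $(\tilde p,\tilde q)\in\mathcal K_n^2$ with
$$|\tilde p|\le\delta_n\text{ on }\Lambda_{n,j},\qquad|\tilde q|\le\delta_n\text{ on }\Lambda_{n,1-j},\qquad|\tilde q-\rho\tilde p|\le\frac{\delta_n}{4n}\text{ on }J.$$
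These sets are effectively compact relative to $X$, uniformly in $n$ and $j$.

For large $n$, at least one of $\mathcal C_{n,0},\mathcal C_{n,1}$ is empty. Otherwise, choose $(p_j,q_j)\in\mathcal C_{n,j}$ for $j=0,1$. Since $|p_j|\le2n$ on $I$,
$$|p_0q_1-p_1q_0|=|p_0(q_1-\rho p_1)-p_1(q_0-\rho p_0)|\le\delta_n\quad\text{on }J.$$
This contradicts Lemma 1 as soon as $J$ contains one of the $n$ subintervals.

On the other hand, for large $n\in A_j$, Lemma 2 together with (6) and (7) gives
$$\big((\partial_y^kF)^{[n]},\,(\partial_z^kF)^{[n]}\big)\in\mathcal C_{n,j}.$$
Using (E2), search for an $i$ with $\mathcal C_{n,i}=\emptyset$, and output $1-i$. For all large $n$, this procedure halts, and it returns $j$ if $n\in A_j$. Storing correct values for the finitely many other $n$ gives an $X$-computable separator. ∎

For this pair, the Gaussian model contains a perfect classifier, yet every member of the model that a digital machine can implement errs with positive probability. The training method is irrelevant, since the obstruction lies in the labels themselves.

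## VI. Uncomputability of Decision Functions for All Bandwidths

Our second result concerns the values of the decision function. Here, two dimensions suffice, and changing the bandwidth does not help.

**Theorem 2.** *Let $N\ge2$ and $b\in\mathbb Q_+$. There is a computable smooth pair on $\mathcal D$ such that:*

1. *Some $F\in\bigcap_{\sigma>0}\mathcal G_\sigma$ has zero error.*
2. *No entire zero-error decision function with a bound $|F(\boldsymbol\xi)|\le Me^{\tau\|\boldsymbol\xi\|^2}$, for any $M$ and $\tau$, is computable on $\mathcal D$.*

Part 2 covers every $\mathcal G_\sigma$, as well as the unnormalized functions $g-w$.

*Proof.* Again assume $b\le1$. For $n\ge1$, put $r_n=2^{n+1}$ and $L_n=r_n^3$. For $0\le i<L_n$, let $\Delta_{n,i}$ be the closed disc with center $r_n+i/L_n$ and radius $1/(3L_n)$. These discs are pairwise disjoint.

Call $n$ *active* if $\mathrm{TM}_n(n)$ halts, say after $s$ steps, with an output $i<L_n$. In this case, let $\mu_n$ be the center of $\Delta_{n,i}$ and put $\varepsilon_n=2^{-s-n}b/(8L_n)$. The meromorphic function
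$$\phi(x)=\sum_{n\text{ active}}\frac{\varepsilon_n}{x-\mu_n}$$
is computable and bounded by $b/8$ on $|x|\le2$. Take the pair generated by $y-\phi(x)$.

Let $H(x)=\prod_{n\text{ active}}(1-x/\mu_n)$. Both $H$ and $H\phi$ are entire and bounded by $e^{|x|}$, and $H>0$ on $[-b,b]$. By (4), the function $H(x)(y-\phi(x))$ proves part 1.

Suppose $F$ contradicts part 2, with integers $M$ and $\tau$. Fixing any additional coordinates at suitable rational values, assume $N=2$. There is only one entire function with the given bound that agrees with $F$ on $\mathcal D$. By (E3), $F$ is computable on all of $\mathbb C^2$. By (1) and the identity theorem, $F(x,\phi(x))=0$ away from the poles of $\phi$.

Choose a rational $y_0\in[1,2]$ such that $h=F(\cdot,y_0)\not\equiv0$. Let $n$ be active with output $i$, and let $\phi_n$ be $\phi$ without its $n$th term. On $\Delta_{n,i}$ we have $|y_0-\phi_n|\ge1/2$. Since $\varepsilon_n<1/(6L_n)$, Rouché's theorem gives a solution of
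$$(x-\mu_n)\big(y_0-\phi_n(x)\big)=\varepsilon_n$$
in that disc. There, $\phi(x)=y_0$. Thus $h$ has a zero in $\Delta_{n,i}$.

By Jensen's formula, $h$ has $O(r_n^2)$ zeros in $|x|\le r_n+2$. For all large $n$, one of the $r_n^3$ discs $\Delta_{n,i}$ is therefore free of zeros. We can find one, because $\min_{\Delta_{n,i}}|h|>0$ is semi-decidable. This yields a total computable function $d$ such that, for all large $n$, we have $d(n)<L_n$ and $h$ has no zero in $\Delta_{n,d(n)}$. Any sufficiently large index $n$ of a machine computing $d$ is active with output $d(n)$, a contradiction. ∎

## VII. Computability of Analytic Zero-Error Classifiers

Both examples have computable real-analytic zero-error decision functions outside the Gaussian class, namely $u+v$ and $y-\phi(x)$. Our third result shows that no example can avoid this.

**Theorem 3.** *Let $N\ge1$ and let $(f_0,f_1)$ be a computable pair. If some function in $\mathcal O(\mathcal D)$ has zero error, then so does a computable function in $\mathcal O(\mathcal D)$.*

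We deduce this from a statement about modules. Let $K\subset\mathbb R^n$ be a compact box, whose endpoints need not be computable. A *neighborhood* of $K$ will mean a rational open box $W\subset\mathbb C^n$ that contains $K$ and is symmetric under conjugation. Let $\mathcal B(W,M)$, $M\in\mathbb N$, be the effectively compact set of holomorphic functions on $W$ that are bounded by $M$ and real at real points. A germ is *computable* if it has a computable representative on some neighborhood.

Call a submodule $\mathcal M\subseteq\mathcal O(K)^k$ *effectively covered* if each of its elements lies in an effectively compact subset of some $\mathcal B(W,M)^k$ that is contained in $\mathcal M$. No uniformity is required. Every module generated by a union of such effectively compact sets is effectively covered: in a sum $\sum h_ig_i$, let each $h_i$ range over a set $\mathcal B(W,M)$ and each $g_i$ over its effectively compact set, and apply (E1).

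**Lemma 3.** *Every effectively covered submodule $\mathcal M\subseteq\mathcal O(K)^k$ is generated by finitely many computable elements.*

*Proof. Step 1: $K$ is a point.* We use induction on the number $n$ of variables, for all $k$ at once. Assume $\mathcal M\ne0$, and let $r$ be its rank over the field of fractions. Some projection $\pi$ onto $r$ of the $k$ components is injective on $\mathcal M$, and $\pi\mathcal M$ is effectively covered.

If $g\in\mathcal M$ and $\pi g$ is computable, then $g$ is the only element with this projection in an effectively compact subset of $\mathcal M$. By (E3), $g$ is computable. We may therefore replace $\mathcal M$ by $\pi\mathcal M$ and assume $r=k$. For $n=0$, this means $\mathcal M=\mathbb R^k$, and we are done.

For $n>0$, Cramer's rule gives a non-zero germ $D$ with $D\,\mathcal O(K)^k\subseteq\mathcal M$. After a rational linear change of coordinates and Weierstrass preparation, we may take $D$ to be a Weierstrass polynomial in the last variable, of some degree $d$. Let $\mathcal M'$ consist of the elements of $\mathcal M$ that are polynomials in $x_n$ of degree at most $d$. It contains $D$ times each unit vector, as well as all remainders of elements of $\mathcal M$ modulo $D$. Hence it generates $\mathcal M$.

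Taking the coefficients of $1,x_n,\dots,x_n^d$ identifies $\mathcal M'$ with a module in $n-1$ variables. This module is effectively covered, because the condition $\partial_{x_n}^{d+1}g=0$ is effectively closed and the coefficients are obtained by interpolation at rational values of $x_n$. By induction, it has computable generators.

*Step 2: Reduction to adjacent slabs.* We now use induction on the number of non-degenerate sides of $K$. Write $K=[s_0,s_1]\times K'$ with $s_0<s_1$. Over each slice $\{s\}\times K'$, the module generated by $\mathcal M$ is effectively covered, so it has computable generators.

By (A1), $\mathcal M$ is finitely generated. The finitely many equations expressing the two generating systems through each other remain valid near the slice. By compactness, $K$ can thus be cut into finitely many slabs, each with computable generators. It suffices to merge two adjacent slabs $K_1$ and $K_2$, ordered from left to right, with common face $K_0$.

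Arrange their generators as the rows of matrices $g_1$ and $g_2$. Over $\mathcal O(K_0)$, the module
$$\{(\lambda,A):\lambda g_1=Ag_2\},$$
with $\lambda$ scalar and $A$ a matrix, is effectively covered. By induction, it has computable generators. It also contains an element with $\lambda=1$. Express this element through the generators and approximate the coefficients by rational polynomials. This gives a computable element with $\lambda>0$ on $K_0$. Dividing by $\lambda$, we get a computable $A$ with $g_1=Ag_2$ near $K_0$. Similarly, $g_2=Bg_1$ for a computable $B$. Hence
$$T\binom0{g_2}=\binom{g_1}0,\qquad T=\begin{pmatrix}\mathbb 1&0\\-B&\mathbb 1\end{pmatrix}\begin{pmatrix}\mathbb 1&A\\0&\mathbb 1\end{pmatrix}.$$

*Step 3: Merging.* Choose neighborhoods $W_1,W_2$ of $K_1,K_2$ that differ only in the range of $\operatorname{Re}x_1$, such that $A$ and $B$ are computable and holomorphic near the closure of $W=W_1\cap W_2$. Let $Q\subset\mathbb C$ be the first factor of $W$. Let $\omega$ be a computable smooth function of $\operatorname{Re}x_1$ that equals $0$ near the left side of $Q$ and $1$ near the right side. For bounded holomorphic $h$ on $W$, set
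$$\mathcal Th(x_1,x')=\frac1\pi\int_Q\frac{h(\zeta,x')\,\bar\partial\omega(\zeta)}{x_1-\zeta}\,d^2\zeta,$$
$$L_1h=\omega h-\mathcal Th,\qquad L_2h=(1-\omega)h+\mathcal Th,$$
where $\omega h$ and $(1-\omega)h$ are extended by zero to $W_1$ and $W_2$, respectively.

By the Cauchy–Pompeiu formula, $L_ih$ is holomorphic on $W_i$. Moreover, $L_1h+L_2h=h$ on $W$, and $\|L_ih\|_\infty\le C\|h\|_\infty$ for a constant $C$. Both operators preserve reality at real points. They are computable on bounded sets, since the integrand is dominated by a known multiple of $1/|x_1-\zeta|$.

Use (A3) to replace $A$ and $B$ in $T$ by rational polynomial matrices. This gives a polynomial matrix $\tilde T$ of determinant one such that $T\tilde T^{-1}=\mathbb 1+E$ with $C\|E\|_\infty<1/4$ on $W$. The map $Y\mapsto E-(L_1Y)E$ is a contraction. Its fixed point $Y$ is computable and satisfies $\|Y\|_\infty\le2\|E\|_\infty$. Thus $\mathbb 1-L_1Y$ and $\mathbb 1+L_2Y$ are invertible, and
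$$(\mathbb 1-L_1Y)(\mathbb 1+E)=\mathbb 1+L_2Y.$$
Near $K_0$, it follows that
$$(\mathbb 1-L_1Y)\binom{g_1}0=(\mathbb 1+L_2Y)\,\tilde T\binom0{g_2}.$$
The two sides define one computable matrix near $K_1\cup K_2$. At each point, its rows generate the same module as $\mathcal M$. By (A2), they do so over $\mathcal O(K_1\cup K_2)$ as well. ∎

*Proof of Theorem 3.* Let $\mathcal C$ be the cone of all $g\in\mathcal O(\mathcal D)$ with $gf_0\le0\le gf_1$ on $\mathcal D$. Each set $\mathcal C\cap\mathcal B(W,M)$ is effectively compact, so the ideal generated by $\mathcal C$ is effectively covered. By Lemma 3, it has computable generators $h_1,\dots,h_l$. By (A1) and the hypothesis, it is also generated by non-zero elements $g_1,\dots,g_m\in\mathcal C$ with $m\ge1$.

Write $h_i=\sum_jc_{ij}g_j$ and $\sum_jg_j=\sum_ia_ih_i$. For rational polynomials $\tilde a_i$ sufficiently close to $a_i$ on $\mathcal D$,
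$$F:=\sum_i\tilde a_ih_i=\sum_j(1+e_j)g_j,\qquad e_j=\sum_i(\tilde a_i-a_i)c_{ij},\qquad|e_j|\le\tfrac12.$$
The first expression shows that $F$ is computable, and the second shows that $F\in\mathcal C$. On $U_1$ we have $F\ge g_1/2$, and $g_1$ is positive somewhere on $U_1$. Hence $F$ satisfies (1). ∎

The theorem applies, for example, whenever zero error is attained by a Gaussian machine or by a neural network with analytic activation functions and arbitrary real weights. It asserts that a program exists for each such pair, but provides no algorithm for finding that program.

## VIII. Matching Upper Bounds for the Gaussian Kernel

Our last result shows that the oracle strength in Theorem 1 is maximal, that the supports must touch, and that the dimension in Theorem 2 is minimal.

**Theorem 4.** *Let $\sigma\in\mathbb Q_+$, and let $(f_0,f_1)$ be a computable pair for which some member of $\mathcal G_\sigma$ has zero error.*

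1. *Every oracle of PA degree computes some zero-error $F\in\mathcal G_\sigma$ as a function on $\mathcal D$, and hence computes its classifier.*
2. *If the supports are disjoint, or if $N=1$, then some polynomial with computable coefficients has zero error. By (4), it belongs to $\mathcal G_\sigma$.*

*Proof.* For an integer $M$, the parameters with $|w|\le M$ and $\sum c_\alpha^2\alpha!\sigma^{2|\alpha|}\le M$ form an effectively compact set in the product topology. They determine $F$ on $\mathcal D$ computably, since the Cauchy–Schwarz inequality bounds the tails of the series. Impose the effectively closed conditions $Ff_0\le0\le Ff_1$ and $\max_{\mathcal D}|F|\ge1/M$. For large $M$, the resulting set is non-empty, and (E4) proves part 1.

Disjoint compact supports are strictly separated by a rational polynomial, by the Stone–Weierstrass theorem. If $N=1$, a zero-error analytic function is the product of a polynomial, of degree $d$ say, and a function that is positive on $\mathcal D$. The convex cone of polynomials $P$ of degree at most $d$ with $Pf_0\le0\le Pf_1$ is therefore non-zero. Its span has a computable basis by Lemma 3 with $n=0$. The cone has interior in its span, so it contains a non-zero rational combination of that basis. ∎

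In particular, no such pair can force all of its zero-error Gaussian classifiers to decide the halting problem.

## IX. Conclusion and Additional Remarks

The hyperplane theorem of [1] rules out a general method for finding zero-error classifiers. For a given Gaussian kernel and $N\ge3$, Theorem 1 strengthens this to one computable pair for which no zero-error classifier of the model can be implemented. Theorem 4 shows that the oracle strength required by this pair is the largest possible. Theorem 3 shows that no such example exists for the class of all real-analytic decision functions on the closed cube.

The pair in Theorem 1 depends on the bandwidth. In the normalization $\sigma=1$, the computable function $(u+v)\prod_nP_{n,0}P_{n,1}$ has zero error and belongs to $\mathcal G_{1/\sqrt2}$, by (4) and the bound on $\Pi$. Theorem 2 covers all bandwidths, but concerns decision functions rather than labels. We leave open whether one pair can have uncomputable labels for all bandwidths, and whether Theorem 1 holds for $N=2$.

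For integrity assessment, a proof that a kernel model contains an error-free classifier does not show that a digital implementation of that model can be error-free, even when the data distribution is smooth and completely specified by a program.
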